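# Planar Network Inhibition with Weighted Sinks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Phillips (STOC 1993) gave a pseudopolynomial-time algorithm and a fully polynomial-time approximation scheme (FPTAS) for budgeted attacks on the maximum flow of a planar network. She asked what happens when the flow goes to several sinks that are weighted or ranked lexicographically. We show how far these two results extend in undirected planar networks.

With $k$ sinks of $r$ distinct values, both results survive at the price of a factor $2^{O(k^2)}n^{O(\min(r,\sqrt k))}$ in running time. Under the Exponential Time Hypothesis, the exponent of $n$ is optimal up to a constant factor. The lower bound holds for exact solution with unit capacities, and for approximation within any factor $2^{\mathrm{poly}(n)}$ when numbers are written in binary. Under the same hypothesis, the optimal exponent for pseudopolynomial lexicographic inhibition is $\Theta(\sqrt k)$. Finally, with binary numbers and an unbounded number of sinks, two distinct sink values already make approximation within $2^{\mathrm{poly}(n)}$ NP-hard.

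## 1 INTRODUCTION

Suppose contraband travels by road from one port to several markets, and sells for a different price in each. When a road is blocked, the smugglers reroute and serve the best markets they can still reach. Where should a limited number of roadblocks go in order to minimize their revenue?

With one market, this is the network inhibition problem of Phillips [16]. It is strongly NP-complete in general, but she showed that on planar networks it has a pseudopolynomial-time algorithm and an FPTAS. Her paper closes by proposing flows valued linearly over several sinks, and it leaves the inhibition of lexicographic flow open. In this paper we settle both questions for undirected planar networks, with matching bounds on the exponent of the running time.

**Problem Statement:** We are given a connected undirected graph $G$ with a source $s$ and sinks $t_1,\dots,t_k$. The sinks have positive integer *values* $w_1\ge\dots\ge w_k$, of which $r$ are distinct. Each edge $e$ has a nonnegative integer *capacity* $c_e$ and a *destruction cost* $d_e$, which is a positive integer or $\infty$. We are also given an integer *budget* $B$.

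An *attack* $x$ spends $x_e\in[0,d_e]$ on each destructible edge, with $\sum_e x_e\le B$. It leaves capacity $c_e(x)=c_e(1-x_e/d_e)$. The owner of the network then delivers amounts $f_j\ge0$ from $s$ to the sinks $t_j$. Flow may pass through a sink.

- In *weighted inhibition*, the owner maximizes $\sum_j w_jf_j$. We write $\mathrm{val}(x)$ for this maximum, and the attacker minimizes it.
- In *lexicographic inhibition*, the owner maximizes $(f_1,\dots,f_k)$ lexicographically, and the attacker minimizes the resulting vector in the same order.

An attack is *all/none* if every $x_e$ is $0$ or $d_e$. All our theorems also hold when only such attacks are allowed. We permit parallel edges, which can be removed by subdivision. Let $n$ be the number of vertices plus edges, and let $N$ be the length of the input in bits. A hardness result for the factor $2^{\mathrm{poly}(n)}$ applies to every fixed polynomial.

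We prove two lower bounds. The first assumes the Exponential Time Hypothesis (ETH). It rules out time $f(k)N^{o(\sqrt k)}$ for both problems on planar networks with unit capacities and destruction costs in $\{1,\infty\}$. With large capacities and values, it rules out even a $2^{\mathrm{poly}(n)}$-approximation for the weighted problem. The weighted instances have $r=O(\sqrt k)$, so time $f(k)N^{o(r)}$ is ruled out as well.

The second lower bound allows many sinks but only two values. It shows that a $2^{\mathrm{poly}(n)}$-approximation is NP-hard on planar networks when numbers are written in binary.

We then match the first bound. Planar weighted inhibition can be solved in time $2^{O(k^2)}n^{O(\min(r,\sqrt k))}(B+1)^2N^{O(1)}$. Replacing $(B+1)^2$ by $\epsilon^{-2}$ gives the time for a $(1+\epsilon)$-approximation. The exact algorithm also solves lexicographic inhibition, with exponent $O(\sqrt k)$.

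The earlier work that we know on inhibition with several sinks values them equally. Zenklusen [17] gave pseudopolynomial algorithms for a special planar case with several sources and sinks, and reduced planar densest subgraph to the unrestricted planar case. Sinks of equal value can be merged at the expense of planarity. The pseudoapproximation of Burch et al. [2] then applies, as does the $O(n)$-approximation of Chestnut and Zenklusen [4] for all/none attacks. So for such attacks, two is the least number of values for which our second bound can hold, unless P = NP.

Our techniques are closest to those for planar multiway cut, introduced by Dahlhaus et al. [7]. Klein and Marx [11] solved that problem with exponent $O(\sqrt k)$. Marx [14] proved a matching lower bound by a grid-tiling reduction, whose outline we follow. His theorem does not transfer directly, because our attacker need not separate sinks from each other. The natural way to force separation is to join each sink to the source, and that destroys planarity.

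We use a different gadget, which leaves room for these connections. It is modeled on the honeycombs of Knutson and Tao [12], and its analysis is an elementary case of the calibration method of Lawlor and Morgan [13]. The second reduction builds on the hardness of three-color multiway cut [7, 8]. Its new component carries the effect of the source across an edge of a planar graph. Our algorithm combines an enumeration of dual shapes, as in [5, 11], with the parity test of [16] in the vector form used by Erickson and Nayyeri [9].

Section 2 describes optimal solutions. Sections 3 and 4 prove the lower bounds. Section 5 gives the exact algorithm, and section 6 turns it into an approximation scheme. Section 7 treats lexicographic flow and graphs of bounded treewidth. Section 8 lists open problems.

## 2 THE STRUCTURE OF OPTIMAL ATTACKS

In this section we replace the minimum cut of the one-sink problem by a labeling of the vertices, and we show that few connected regions suffice.

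Put $w_{k+1}=0$ and $\Delta_j=w_j-w_{j+1}$. Let $\mu_j(x)$ be the least capacity, after attack $x$, of a cut separating $s$ from $\{t_1,\dots,t_j\}$. A *labeling* is a map $\pi:V(G)\to\{0,w_1,\dots,w_k\}$ with $\pi(s)=0$ and $\pi(t_j)\ge w_j$ for all $j$. Its *cost* under $x$ is
$$\sum_{uv\in E(G)}c_{uv}(x)\,|\pi(u)-\pi(v)|.$$
The following duality is standard (see [15] for lexicographic flow).

**Lemma 1** *The lexicographically maximum flow has $f_1+\dots+f_j=\mu_j(x)$ for all $j$. Moreover, $\mathrm{val}(x)=\sum_j\Delta_j\mu_j(x)$, and this is the least cost of a labeling under $x$.*

*Proof.* Augment toward $t_1$ until it is unreachable in the residual graph, then toward $t_2$, and so on. The reachable set only shrinks, and the amounts delivered to earlier sinks do not change. Thus all the upper bounds $f_1+\dots+f_j\le\mu_j(x)$ are met simultaneously. Since $\sum_jw_jf_j=\sum_j\Delta_j(f_1+\dots+f_j)$, the formula for $\mathrm{val}(x)$ follows.

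The cost of a labeling is the sum over $j$ of $\Delta_j$ times the capacity of the cut around $\{v:\pi(v)\ge w_j\}$. So it is at least $\mathrm{val}(x)$. Conversely, let $X_j$ be the sink side of a cut attaining $\mu_j(x)$. By submodularity, $X_j\cup X_{j+1}$ attains $\mu_{j+1}(x)$, so we may take the sets to be nested. Then $\sum_j\Delta_j\mathbf 1_{X_j}$ is a labeling of cost $\mathrm{val}(x)$. ∎

For a fixed labeling the cost is linear in $x$, so a greedy attack is optimal, as in [16]. Hence some optimal attack is integral and partially destroys at most one edge.

An edge is *cut* by a labeling if its ends have different labels. The *regions* of the labeling are the components that remain when the cut edges are deleted.

**Lemma 2** *For every attack, some least-cost labeling has at most $k+1$ regions, and each of its regions other than that of $s$ is adjacent to a region with a smaller label.*

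*Proof.* Take a least-cost labeling with the fewest regions. Suppose a region not containing $s$ has no neighbor with a smaller label. Raise its label to the smallest neighboring label. This merges regions without increasing the cost, a contradiction.

Now suppose a region contains neither $s$ nor a sink. If it has no neighbor with a larger label, lower its label to the largest neighboring one. Otherwise, the cost is linear in its label between the nearest neighboring labels below and above, and we move the label to the better endpoint. Either step again merges regions without increasing the cost. So every region contains one of the $k+1$ terminals. ∎

## 3 A LOWER BOUND ON THE EXPONENT

In this section we reduce from Clique. Under ETH, no algorithm decides whether a $\nu$-vertex graph has an $h$-clique in time $f(h)\nu^{o(h)}$, for any computable $f$ [3].

**Theorem 1** *Consider planar networks with destruction costs in $\{1,\infty\}$. Each of the following tasks is NP-hard, and is W[1]-hard with parameter $k$. Under ETH, none can be done in time $f(k)N^{o(\sqrt k)}$ for a computable $f$.*

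*(a) Solving weighted inhibition with unit capacities and sink values at most $2\sqrt k$.*

*(b) Solving lexicographic inhibition with unit capacities.*

*(c) Approximating weighted inhibition within $2^{\mathrm{poly}(n)}$, with binary numbers and $r\le2\sqrt k$.*

Let $\Gamma$ be a graph on $\{1,\dots,\nu\}$ with at least one edge. For $1\le i,j\le h$, let $S_{ij}$ consist of all pairs $(\alpha,\alpha)$ if $i=j$, and of all ordered pairs of adjacent vertices otherwise. Then $\Gamma$ has an $h$-clique exactly when there are $\alpha_1,\dots,\alpha_h,\beta_1,\dots,\beta_h$ with $(\alpha_i,\beta_j)\in S_{ij}$ for all $i,j$.

**Triangles and ports.** Put $L=100\nu^2$, and let $u_1,u_2,u_3$ be unit vectors in the plane with sum zero. The *corners* are the points
$$p_{ij}=2\sqrt3\,L\,(iu_1+ju_2),\qquad 0\le i,j\le h.$$
They divide a rhombus into $h^2$ cells. Cell $(i,j)$ has the short diagonal $p_{i-1,j-1}p_{ij}$, which splits it into two equilateral triangles of inradius $L$ and height $3L$. Each triangle has one side parallel to each $u_\ell$.

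On a side parallel to $u_\ell$, the point with *offset* $z$ is the midpoint plus $\sqrt3\,zu_\ell$. We place *ports* at the following offsets.

| Side | Offsets |
|---|---|
| parallel to $u_1$ | $1,2,\dots,\nu$ |
| parallel to $u_2$ | $\nu,2\nu,\dots,\nu^2$ |
| diagonal of cell $(i,j)$ | $-(\alpha+\nu\beta)$ for $(\alpha,\beta)\in S_{ij}$ |

All offsets have absolute value at most $2\nu^2$. A choice of one port on each side is *balanced* if the three chosen offsets sum to zero in every triangle.

The number $\alpha+\nu\beta$ determines $\alpha$ and $\beta$. So in a balanced choice, both $u_1$-sides of cell $(i,j)$ have the same offset $\alpha$, both $u_2$-sides have the same offset $\nu\beta$, and $(\alpha,\beta)\in S_{ij}$. Since neighboring cells share sides, $\alpha$ depends only on $i$ and $\beta$ only on $j$. Conversely, any such $\alpha_i,\beta_j$ give a balanced choice. Thus *a balanced choice exists if and only if $\Gamma$ has an $h$-clique.*

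**Walls.** From each port, draw a segment of length $2L$ into each triangle containing the port, perpendicular to the port's side. We call these segments *walls*. The full perpendicular chord has length at least $3L-6\nu^2$, so a wall meets the boundary of its triangle only at its port.

In a triangle with center $o$, the wall with offset $z$ on the $u_\ell$-side lies on the line $\langle v-o,u_\ell\rangle=\sqrt3\,z$. Two consequences follow.

1. Walls with offsets $z,z'$ from different sides cross, at distance $L\pm(z+2z')$ from the first port. This distance is an integer.
2. Three walls, one from each side, have a common point exactly when their offsets sum to zero.

Divide each wall into $2L$ closed *pieces* of unit length. Walls cross only at ends of pieces. When three walls have a common point, the segments from that point to their ports form a *tripod*. By Viviani's theorem, the distances from a point of an equilateral triangle to its three sides sum to the height. So each tripod has $3L$ pieces.

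**Lemma 3** *If a set $F$ of pieces in a triangle separates its three corners pairwise within the triangle, then $|F|\ge3L$. Equality holds only if $F$ is a tripod.*

*Proof.* Since $F$ separates the two ends of each side, planar duality gives a path in $F$ from that side to another side.

Suppose no component of $F$ touches all three sides. Then two different components each join two sides. Ports on different sides are at least $\sqrt3(L-4\nu^2)>1.6L$ apart, so $|F|>3L$.

Otherwise $F$ contains a tree touching all three sides. In it there are a point $v$ and three paths from $v$, one to each side, that share no piece. By Viviani's theorem their total length is at least $3L$. If $|F|=3L$, then each path is the perpendicular from $v$ to its side, and $F$ contains nothing else. The point $v$ is interior because no wall meets two sides. Hence $F$ is a tripod. ∎

**The network.** The vertices of $G$ are the *rooms*, that is, the components of the rhombus with the walls removed. For each piece with different rooms on its two sides, join these rooms by an edge of capacity $Q$ and destruction cost $1$. This graph is connected and planar. We set
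$$B=2h^2\cdot3L.$$

The walls from the ports nearest a corner enclose it, so different corners lie in different rooms. We identify each corner with its room. The source is $p_{00}$, and the other $k=h^2+2h$ corners are sinks.

Give the sink $p=p_{ij}$ the *parent* $p^-=p_{i-1,j}$ if $i>0$, and $p^-=p_{0,j-1}$ otherwise. Each sink will receive a value $w_p$ and a positive integer *demand* $\rho_p$. With $w_s=0$, we require that $w_p>w_{p^-}$ and that the three corners of each triangle have distinct values. Let $M_p$ be the total demand of $p$ and its descendants.

At each port on the side $p^-p$, join the rooms just before and just after the port, if they differ, by an indestructible edge of capacity $M_p$. These edges form a walk from $p^-$ to $p$, which we call the *main* of $p$. Each is parallel to the edge of a piece at its port, so $G$ remains planar. Its size is polynomial in $h$ and $\nu$.

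Put $V_0=\sum_p\rho_pw_p$. Let $\gamma$ be the minimum of $Q$ and all the numbers $\rho_p(w-w_p)$, where $w$ is a sink value larger than $w_p$.

**Lemma 4** *If $\Gamma$ has an $h$-clique, some all/none attack has $\mathrm{val}(x)=V_0$. Otherwise every attack has $\mathrm{val}(x)\ge V_0+\gamma$.*

*Proof.* Under any attack, the mains contribute to the cost of a labeling $\pi$ at least
$$\sum_pM_p\bigl(\pi(p)-\pi(p^-)\bigr)=\sum_p\rho_p\pi(p)\ge V_0. \tag{1}$$

Suppose there is a clique, and take the tripods of a balanced choice. Each tripod splits its triangle into three parts, one for each corner. Label each part with the value of its corner. Adjacent triangles agree along their common side, so this labels the rooms consistently. Exactly $B$ destructible edges are cut, and we destroy them. Along each main the label changes once, from $w_{p^-}$ to $w_p$. The cost is therefore $V_0$, which is optimal by (1).

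Conversely, suppose that a labeling $\pi$ has cost below $V_0+\gamma$ under some attack. By (1), $\pi(p)=w_p$ for every corner $p$. Let $F$ be the set of pieces with different labels on their two sides. The edges of these pieces retain total capacity at least $Q(|F|-B)$, and distinct labels differ by at least $1$. So $|F|\le B$.

In each triangle the corners have distinct labels, and so $F$ separates them. There are $2h^2$ triangles, so by Lemma 3 the set $F$ is a tripod in each. At a port shared by two triangles, the two incident pieces have the same rooms on their sides. Hence both or neither belong to $F$, and adjacent tripods use the same port. The tripods thus give a balanced choice, and $\Gamma$ has an $h$-clique. ∎

*Proof of Theorem 1.* We choose the numbers in three ways. Each choice gives a polynomial-time reduction from Clique with $k=h^2+2h$, which implies all three kinds of hardness.

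(a) Let $w_{p_{ij}}=i+j$ and $\rho_p=Q=1$, so that $\gamma=1$. The values are at most $2h\le2\sqrt k$. Replace each edge of the main of $p$ by $M_p\le k$ parallel indestructible edges of capacity $1$, and apply Lemma 4.

(b) Use the same network, and rank the sinks $t_1,\dots,t_k$ in nonincreasing order of $i+j$. The mains can deliver one unit to every sink, so $\mu_\ell(x)\ge\ell$ for all $\ell$ and $x$. The values $w_\ell=k+1-\ell$ meet our requirements, and for them $\mathrm{val}(x)=\sum_\ell\mu_\ell(x)$ and $V_0=\sum_\ell\ell$. So the lexicographic optimum is $(1,\dots,1)$ exactly when some attack has $\mathrm{val}(x)=V_0$. By Lemma 4, this happens exactly when there is a clique.

(c) For an integer $R\ge2$, let $w_{p_{ij}}=R^{i+j}$ and $\rho_{p_{ij}}=R^{2h-i-j}$ at the sinks, and let $Q=R^{2h+1}$. Then $r=2h$, $V_0=kR^{2h}$, and $\gamma\ge(R-1)R^{2h}$. The two cases of Lemma 4 differ by a factor of at least $1+(R-1)/k$. The graph does not depend on $R$, so a number $R$ with polynomially many bits makes this factor exceed any given $2^{\mathrm{poly}(n)}$. ∎

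With the mains omitted, the same argument gives a short proof of Marx's lower bound for planar multiway cut.

## 4 INAPPROXIMABILITY WITH TWO SINK VALUES

In this section we fix $r=2$ and let the number of sinks grow.

**Theorem 2** *With numbers written in binary, it is NP-hard to approximate weighted inhibition within $2^{\mathrm{poly}(n)}$ on planar networks with only two distinct sink values. Under ETH, this cannot be done in time $2^{o(\sqrt k)}N^{O(1)}$.*

*Low* sinks will have value $1$, and *high* sinks a large value $R$. We call the labels $0,1,R$ the *colors* $0,1,2$. An edge of *weight* $d$ has destruction cost $d$ and capacity $Rd$. The *charge* of a labeling is the total weight of the destructible edges that it cuts. If the charge exceeds $B$, the labeling costs at least $R$ under every attack.

**Surcharges.** Let $v$ share a face with a vertex $z$, called an *anchor*. Given nonnegative integers $a_0,a_1,a_2$, put $A=1+\max(a_0,a_1,a_2)$. Join $v$ to $z$, to a new low sink, and to a new high sink, by edges of weights $A-a_0$, $A-a_1$, and $A-a_2$ respectively. Also join the low sink to $z$ by an indestructible edge of capacity $1$. These additions preserve planarity.

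The high sink always has color $2$. If $z$ has color $0$, then the low sink has color $1$ in every labeling of cost below $R$. Call the gadget *active* when $z$ has color $0$ and the low sink has color $1$. An active gadget charges a fixed constant plus $a_\ell$, where $\ell$ is the color of $v$. We call $a_\ell$ the *surcharge* for color $\ell$. We omit the fixed constants from charges until we set the budget.

Fix an integer $M\ge100$. A vertex of *type* $j$ has surcharge $M$ for the color $j+2$, with colors read modulo $3$. We call that color *forbidden*. The vertex has *bit* $0$ if its color is $j$, and bit $1$ if its color is $j+1$.

Initially only the source is known to have color $0$. The next gadget creates a new anchor on the far side of a path, while passing one bit along the path.

**Relays.** A *relay* from anchor $z$ to anchor $z'$ consists of:

- a path $v_0,\dots,v_6$ with edges of weight $10$, where $v_j$ has type $j$;
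- surcharges of $5$ for bit $1$ at $v_0$ and for bit $0$ at $v_6$;
- edges of weight $1$ from $z'$ to $v_0,v_2,v_3,v_5$.

All its surcharge gadgets use the anchor $z$. The two anchors lie on opposite sides of the path.

**Lemma 5** *If the surcharge gadgets of a relay are active, its charge is at least $37$. Equality forces $z'$ to have color $0$, and forces $v_0$ and $v_6$ to have a common color in $\{0,1\}$. Equality can be attained with either common color.*

*Proof.* A forbidden color costs at least $100$, so suppose that the path has bits $b_0,\dots,b_6$. The edge $v_jv_{j+1}$ is uncut exactly when $(b_j,b_{j+1})=(1,0)$. If the bit changes $\theta$ times along the path, this pattern occurs $(\theta+b_0-b_6)/2$ times. The path and the surcharges therefore contribute
$$60-5(\theta+b_0-b_6)+5b_0+5(1-b_6)=65-5\theta.$$
This is $35$ if the bits alternate, and at least $40$ otherwise.

The two alternating sequences have colors $(1,1,0,0,2,2,1)$ and $(0,2,2,1,1,0,0)$. In both, the neighbors of $z'$ have colors $0,0,1,2$ in some order. The four edges at $z'$ then contribute $2$ if $z'$ has color $0$, and $3$ otherwise. ∎

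*Proof of Theorem 2.* We reduce from deciding whether a connected plane graph $\Gamma=(V,E)$ has an independent set of size $h$. This problem is NP-hard [10], and under ETH it has no $2^{o(\sqrt{|V|})}$-time algorithm [6]. Put $M=2|E|+|V|+100$.

Using a spanning tree of the dual, order the faces $\varphi_0,\dots,\varphi_q$ so that each $\varphi_i$ with $i\ge1$ shares an edge $e_i$ with an earlier face, and the $e_i$ are distinct. Place an anchor $z_i$ in each face $\varphi_i$. The source is $z_0$.

Replace each edge $uv$ of $\Gamma$ by a path, as follows. If $uv=e_i$, begin with a relay from the anchor of the earlier face to $z_i$, where $v_0=u$, and put $u'=v_6$. Otherwise put $u'=u$. Continue from $u'$ to $v$ by three edges of weight $1$, through a vertex of type $1$ and then a vertex of type $2$. Add a surcharge of $1$ for color $1$ at $u'$. Finally, give every vertex of $V$ type $0$ and a surcharge of $1$ for color $0$. The surcharges outside the relays use the anchor of any incident face. The resulting network is planar and has $O(|V|)$ sinks.

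The relay on $e_i$ is *part* $i$, and all remaining edges form *part* $q+1$. Consider part $q+1$ when its gadgets are active, no color is forbidden, and each $u'$ has the color of $u$. The three-edge path from $u'$ to $v$ has least charge $1$ if its ends have colors $(1,0)$, and least charge $2$ in the other three cases. With the surcharge at $u'$, this becomes $3$ if both ends have color $1$, and $2$ otherwise.

Let $X\subseteq V$ be the set of vertices of color $1$, and let $e(X)$ be the number of edges of $\Gamma$ inside $X$. The least charge of part $q+1$ for this $X$ is
$$2|E|+|V|-\bigl(|X|-e(X)\bigr).$$
The maximum of $|X|-e(X)$ is the independence number of $\Gamma$. So a charge of at most $2|E|+|V|-h$ is possible exactly when $\Gamma$ has an independent set of size $h$. A forbidden color would exceed this charge by itself.

Define the *target* $m_i$ as $37$ for $i\le q$ and as $2|E|+|V|-h$ for $i=q+1$, in each case plus the omitted constants of part $i$. Put $K=1+\sum_im_i$. Multiply the weights in part $i$ by $K^{q+1-i}$, and set
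$$B=\sum_{i=1}^{q+1}m_iK^{q+1-i}.$$

Suppose the independent set exists. Give all anchors color $0$ and all low sinks color $1$. By Lemma 5 and the calculation above, the other vertices can be colored so that every part is within its target. Destroy the destructible edges that are cut. The only remaining cost is $1$ for each low sink, so $\mathrm{val}(x)\le k$.

Conversely, suppose a labeling costs less than $R$ under some attack. Then its charge is at most $B$. We show by induction on $i\le q$ that part $i$ meets its target exactly and that $z_i$ has color $0$.

The gadgets of part $i$ use an earlier anchor, so they are active. By Lemma 5, the charge of this part is at least its scaled target. Any excess is at least $K^{q+1-i}$, which is more than the sum of all later scaled targets. As the earlier parts meet their targets exactly, an excess would make the total charge exceed $B$. So there is no excess, and Lemma 5 gives $z_i$ color $0$.

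All gadgets of part $q+1$ are now active, each $u'$ has the color of $u$, and this part is within its target. Hence the independent set exists.

The optimum is therefore at most $k$ in one case and at least $R$ in the other. Choose $R$ larger than $k$ times the desired factor. All numbers have polynomially many bits. ∎

## 5 A PSEUDOPOLYNOMIAL-TIME ALGORITHM

In this section we match Theorem 1. With one sink, the object to be found in the dual is a cycle [16]. With $k$ sinks, it is a subdivision of a graph with $O(k)$ edges. We guess this graph, together with enough parity information to guarantee that any copy of it separates the right sinks.

**Theorem 3** *Weighted inhibition of undirected planar networks can be solved in time $2^{O(k^2)}n^{O(\min(r,\sqrt k))}(B+1)^2N^{O(1)}$.*

Let $G^*$ be a planar dual of $G$, with its edges identified with those of $G$. A set of edges has even degree at every vertex of $G^*$ exactly when it is a cut of $G$. Fix a path $P_i$ in $G$ from $s$ to each $t_i$. The *signature* of a walk in $G^*$ is the vector in $\mathbb Z_2^k$ whose $i$th entry counts, modulo $2$, the steps of the walk on edges of $P_i$.

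A *template* is a multigraph $H$, loops allowed, with at most $2k$ vertices and $3k$ edges. Each edge $a$ carries two labels $\mathrm{lo}(a)<\mathrm{hi}(a)$ from $\{0,w_1,\dots,w_k\}$ and a vector $\sigma_a\in\mathbb Z_2^k$. Let
$$H_j=\{a:\mathrm{lo}(a)<w_j\le\mathrm{hi}(a)\}.$$
For every $j$, we require that $H_j$ have even degree at each vertex, and that the first $j$ entries of $\sum_{a\in H_j}\sigma_a$ equal $1$.

A *realization* maps the vertices of $H$ to vertices of $G^*$. It maps each edge $a$ to a walk of signature $\sigma_a$ between the images of its ends. The walks may cross and overlap. Each step, on an edge $e$, is also assigned an amount $y$ that could legally be spent on $e$. The *value* of this step of the walk for $a$ is
$$\bigl(\mathrm{hi}(a)-\mathrm{lo}(a)\bigr)\,c_e\,(1-y/d_e).$$
The spending and the value of a realization are the sums over all its steps.

**Lemma 6** *A realization with spending at most $B$ yields an attack $x$ for which $\mathrm{val}(x)$ is at most the value of the realization.*

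*Proof.* Let $x_e$ be the largest amount assigned to a step on $e$, or $0$ if there is no such step. Fix $j$, and consider the edges used an odd number of times by the walks of $H_j$. They have even degrees in $G^*$, so they form a cut of $G$. For $i\le j$ this cut meets $P_i$ an odd number of times, so it separates $s$ from $t_i$.

Thus $\mu_j(x)$ is at most the sum of $c_e(1-y/d_e)$ over the steps of these walks. Multiply by $\Delta_j$ and sum over $j$. Since $\sum_{j:a\in H_j}\Delta_j=\mathrm{hi}(a)-\mathrm{lo}(a)$, Lemma 1 completes the proof. ∎

**Lemma 7** *For every attack $x$, some template of treewidth $O(\min(r,\sqrt k))$ has a realization of value $\mathrm{val}(x)$. This realization uses each edge $e$ at most once and assigns it the amount $x_e$.*

*Proof.* Take the labeling $\pi$ of Lemma 2. Its cut edges form a plane subgraph of $G^*$ whose faces correspond to the regions. The subgraph has no vertex of degree $1$, since the label cannot change exactly once around a face of $G$. Suppress its vertices of degree $2$, keeping one in each component that is a cycle, and call the result $H$.

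There are at most $k+1$ faces, so by Euler's formula $H$ has cycle rank at most $k$. Each component is a single loop or has minimum degree at least $3$. It follows that $H$ has at most $2k$ vertices and $3k$ edges.

Each edge of $H$ stands for a walk that has the same two regions on its sides throughout. Give the edge their labels and the signature of the walk. The walks of $H_j$ then make up the cut around $\{v:\pi(v)\ge w_j\}$, so $H$ is a template. With the amounts $x_e$, the value of this realization is the cost of $\pi$.

Since $H$ is planar with $O(k)$ vertices, its treewidth is $O(\sqrt k)$ [1]. Now take the region of $s$ as the outer face. By Lemma 2, we can reach it from any face by crossing at most $r$ edges, moving to a smaller label each time. So $H$ is $(r+1)$-outerplanar, and such graphs have treewidth at most $3r+2$ [1]. ∎

*Proof of Theorem 3.* Enumerate the $2^{O(k^2)}$ templates, and keep those whose treewidth is at most the bound $\tau$ of Lemma 7. For each one, we find a least-value realization with integer amounts and spending at most $B$. Since some optimal attack is integral, Lemmas 6 and 7 show that the best of these realizations gives an optimal attack.

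For an edge $a$ of $H$, vertices $u,v$ of $G^*$, and $0\le b\le B$, let $T_a(u,v,b)$ be the least value of a walk for $a$ from $u$ to $v$ that spends $b$. We compute these numbers by shortest paths in a search graph whose nodes record a vertex of $G^*$, a signature, and an amount spent. An arc represents one step together with its amount, and its length is the value of that step. The search graph has $O(2^kn(B+1)^2)$ arcs.

It remains to choose the images of the vertices of $H$ and to divide the budget among its edges. We do this by dynamic programming on a tree decomposition of $H$, with each edge of $H$ assigned to one bag containing its ends. The table at a bag is indexed by the images of its vertices and the budget spent in its subtree. Each table has at most $n^{\tau+1}(B+1)$ entries. To combine two tables, or to incorporate some $T_a$, we try all divisions of the budget. This takes $n^{O(\tau)}(B+1)^2$ operations on numbers of $N^{O(1)}$ bits. ∎

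## 6 AN APPROXIMATION SCHEME

In this section we remove the dependence on the budget, by rounding values and indexing the tables by rounded value.

**Theorem 4** *For undirected planar networks and $0<\epsilon\le1$, an attack within budget $B$ whose value is at most $1+\epsilon$ times the optimum can be found in time $2^{O(k^2)}n^{O(\min(r,\sqrt k))}\epsilon^{-2}N^{O(1)}$.*

*Proof.* Let $\mathrm{opt}$ be the optimum, and suppose first that we know a number $U$ with $\mathrm{opt}\le U\le2\,\mathrm{opt}$. Put $\delta=\epsilon U/(2n)$ and $Z=\lceil2n/\epsilon\rceil+n$.

Each step of a walk now chooses an integer $z\in[0,Z]$. It spends the least legal amount that brings its value down to at most $z\delta$, and the choice is disallowed if there is no such amount. We run the algorithm of section 5 with the sum of the $z$'s as the index and the spending as the quantity minimized. We return a realization with spending at most $B$ whose sum of $z$'s is least.

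The realization given by Lemma 7 for an optimal attack has at most $n$ steps. Rounding the value of each step up to a multiple of $\delta$ gives a sum of at most $\mathrm{opt}/\delta+n\le Z$, with no extra spending. By Lemma 6, the attack we return has value at most $\mathrm{opt}+n\delta\le(1+\epsilon)\mathrm{opt}$.

It remains to find $U$. Some optimal attack is integral and has at most one partially destroyed edge. So a nonzero optimum lies between $1/d_{\max}$ and $w_1\sum_ec_e$, where $d_{\max}$ is the largest finite destruction cost, or $1$ if there is none. We try $O(N)$ powers of two for $U$ and keep the best attack. If $\mathrm{opt}=0$, every trial returns a realization whose $z$'s are all zero. ∎

By Theorem 1(c), the exponent of $n$ is optimal up to a constant factor under ETH. By Theorem 2, the dependence on $k$ cannot be made polynomial for $r=2$ unless P = NP.

## 7 EXTENSIONS

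In this section we apply our algorithms to lexicographic flow and to graphs of bounded treewidth.

**Theorem 5** *Lexicographic inhibition of undirected planar networks can be solved in time $2^{O(k^2)}n^{O(\sqrt k)}(B+1)^2N^{O(1)}$.*

*Proof.* By Lemma 1, we must minimize $(\mu_1(x),\dots,\mu_k(x))$ lexicographically. Given any attack, fix a minimum cut for each $j$. The capacities of these cuts are affine in $x$, so their lexicographic minimum over the polytope of attacks is attained at a vertex. That vertex is integral, and it is at least as good as the given attack. So it suffices to consider integral attacks.

Let $D$ be the product of the finite destruction costs, and put $\Lambda=1+D\sum_ec_e$. For an integral attack, each $D\mu_j(x)$ is an integer in $[0,\Lambda)$. Choose sink values with $\Delta_j=\Lambda^{k-j}$. Then $D\,\mathrm{val}(x)$ has the digits $D\mu_1(x),\dots,D\mu_k(x)$ in base $\Lambda$. The algorithm of Theorem 3 returns an optimal integral attack for these values, which have polynomially many bits. ∎

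If $G$ itself has bounded treewidth, templates are unnecessary. We run the dynamic program on $G$, assigning each vertex one of the $r+1$ labels, subject to the constraints at the terminals. By Lemma 1, this gives a pseudopolynomial-time algorithm for any number of sinks, and the rounding of section 6 gives an FPTAS for the weighted problem. This covers the outerplanar, series-parallel, Halin, and bounded-bandwidth classes considered in [16].

## 8 CONCLUSIONS

In this section we list three questions that our results leave open.

Theorem 2 uses exponentially large destruction costs. We do not know whether planar inhibition is strongly NP-hard for some fixed number of sink values.

Lemma 6 relies on the edges being undirected, since parity does not tell in which direction a cut is crossed. It would be interesting to know whether directed planar networks admit exponent $O(\sqrt k)$.

Finally, both reductions depend on the budget being met exactly. They leave open how well one can inhibit a planar network with weighted sinks if the budget may be exceeded by a factor of $1+\epsilon$.
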